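\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}[lem]{Proposition}
\newtheorem{theo}[lem]{Theorem}
\newtheorem{fact}[lem]{Fact}
\newcommand{\E}{\mathbb{E}\,}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newenvironment{pf}[1]{\medskip\noindent{\bf #1:}}{\hfill$\rule{2mm}{2mm}$\medskip}

\title{A Universal Tail Bound for Randomized\\ Game Tree Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ali Khan and Neininger showed that on complete binary AND/OR trees the normalized worst case cost of Snir's algorithm has tails $\exp(-ct^\kappa)$ for all $1<\kappa<1/(1-\alpha)\doteq4.06$, where $\alpha\doteq0.7537$. We prove that this exponent is universal. Every read-once AND/OR tree, whatever its shape, has a zero-error algorithm whose worst case expected cost is within a factor $1+\eta$ of the optimum $r$, and whose cost exceeds $tr$ with probability at most $2\exp(-ct^\kappa)$ on every input. The range of $\kappa$ is the same, and $c$ depends only on $\kappa$ and $\eta$. No exponent above $1/(1-\alpha)$ works for all trees; the boundary case is left open. It follows that on every such tree the error can be reduced from $1/3$ to $\eps$ at the price of a factor $O(\log^{0.247}(1/\eps))$. We also determine the optimal cost for every tree and every error $\eps\le1/3$, up to absolute constant factors, in terms of the optimal expected costs of its subtrees. Cost means the number of leaves read; other computation is not counted.
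\end{abstract}

\section{Introduction}
We ask how unlikely a long run can be made when a game tree is evaluated by a randomized algorithm. A {\em game tree} $F$ is a finite rooted tree whose internal nodes are labeled $\wedge$ or $\vee$ and whose $n$ leaves carry distinct Boolean variables. Its shape and labeling are arbitrary. Splitting gates does not change the function at the root, so we take all trees to be binary. We write $C_A(v)$ for the number of leaves that an algorithm $A$ reads on input $v$. Let
\[
r(F)=\min_A\max_v\E C_A(v),
\]
where $A$ ranges over the Las Vegas (zero-error) algorithms for $F$. Let $R_\eps(F)$ be the least $q$ such that some randomized algorithm never reads more than $q$ leaves and errs with probability at most $\eps$ on every input. Put $R=R_{1/3}$.

The complete binary tree with alternating levels is well understood. Snir (1985) evaluates the children of each gate in random order and skips the second when the first decides the gate. Saks and Wigderson (1986) proved that this is optimal and that $r(F)=\Theta(n^\alpha)$, where
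\[
\alpha=\log_2\frac{1+\sqrt{33}}4\doteq0.7537 .
\]
Santha (1995) extended their lower bound to algorithms that may err. Karp and Zhang (1995) obtained subgaussian tails for the normalized cost on regular inputs. Ali Khan and Neininger (2004) found an input that is worst in stochastic order, and bounded the tails by $\exp(-ct^\kappa)$ for all $1<\kappa<1/(1-\alpha)$. Both tail estimates depend on the self-similarity of the tree and on the explicit form of the algorithm.

For an arbitrary tree neither is available. Even the order of the smallest possible expected cost was settled only recently: Heiman and Wigderson (1991) proved $r(F)=\Omega(n^{0.51})$, and Ben Daniel (2026) proved $r(F)\ge n^\alpha$. For tails at the scale $r(F)$, the best general tool we know is restarting, which gives $\kappa=1$; see Alt et al.\ (1996). Likewise, majority voting gives $R_\eps=O(R\log(1/\eps))$, and Blais and Brody (2019) showed that this cannot be improved for total Boolean functions in general.

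Our main result, Theorem \ref{tail}, is that the whole range $\kappa<1/(1-\alpha)$ can be attained on {\em every} game tree, with nearly optimal expected cost and with constants that do not depend on the tree. In particular,
\[
R_\eps(F)=O\big(R(F)\log^{0.247}(1/\eps)\big)
\]
uniformly over all game trees. In terms of the exponent, the complete binary tree therefore has the heaviest optimal tail of all. The result rests on Theorem \ref{char}, which expresses the optimal tail of each individual tree through expected costs alone. Our algorithms use optimal algorithms for subtrees as subroutines. We do not claim that they are depth-first or can be found efficiently. The proofs use two earlier theorems, due to Ben-David and Blais (2020a) and to Ben Daniel (2026), which we state where they are needed.

Section 2 shows how a tree is cut into pieces, and section 3 states the results. Section 4 collects facts on hard input distributions. Section 5 translates game tree evaluation into a problem of covering an interval. The results are proved in section 6. Section 7 treats complete $m$-ary trees and shows that the exponent is sharp.

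\section{Pieces of a game tree}
We write $a\lesssim b$ if $a\le Mb$ for an absolute constant $M$, and $a\asymp b$ if also $b\lesssim a$. A {\em subtree} consists of a node and all its descendants. An {\em induced tree} is obtained by deleting some leaves, removing gates that have no leaf left below them, and suppressing gates with one child. It computes a restriction of $F$, since each maximal deleted subtree can be given the value that is neutral for its parent. Hence $r$ and $R_\eps$ do not increase on passing to an induced tree. They are unchanged on passing to the {\em dual} tree, in which $\wedge$ and $\vee$ are exchanged.

For $s\ge1$, the {\em $s$-pieces} of $F$ are the maximal subtrees $G$ with $r(G)\le s$. They partition the leaves. For $L\ge1$ put
\[
W_F(s)=\sum_{s\text{-pieces }G}r(G),\qquad
\Phi_F(L)=\min\Big\{n,\ \min_{s\ge1}\big(W_F(s)+sL\big)\Big\}.
\]
The step function $W_F$ is right continuous and nonincreasing, with $W_F(1)=n$ and $W_F(s)=r(F)$ for $s\ge r(F)$. In particular $r(F)\le\Phi_F(L)\le(1+L)r(F)$.

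Pieces can be much cheaper than $s$, so we group them. Similar decompositions by size are common in formula complexity; see Impagliazzo, Meka and Zuckerman (2012). We write $T(G_1,\dots,G_k)$ for a game tree $T$ with $k$ leaves into which functions $G_i$ on disjoint variables have been substituted.

\begin{lem}\label{dec}
Let the weight $\rho(G)$ be either $r(G)$ or the number of leaves of $G$, and let $1\le s<\rho(F)$. Call the maximal subtrees of weight at most $s$ pieces, and let $W$ be their total weight. Then some induced tree of $F$ computes $T(G_1,\dots,G_k)$, where $k\ge W/(6s)$ and each $G_i$ is a conjunction or a disjunction of pieces of total weight at least $s/2$.
\end{lem}

\begin{pf}{Proof}
Call a node heavy if its subtree has weight above $s$. The weight of a gate lies between the maximum and the sum of the weights of its children. So the heavy nodes form a tree, and each of its $h$ leaves joins two pieces of total weight in $(s,2s]$. These $h$ gates are one possible choice for the $G_i$.

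Every other piece is attached to a heavy node with exactly one heavy child. Such nodes form at most $2h-1$ paths. Cut each path into consecutive runs whose pieces have total weight in $[s,2s)$, and a remainder of weight below $s$. Let $g$ be the number of runs. In each run keep only the pieces attached by $\wedge$, or only those attached by $\vee$, whichever weigh more, and delete all other leaves of $F$. By associativity, the pieces kept in a run merge into one $G_i$. This is a second choice, with $k=g$. Finally, $W\le4sh+2sg\le6s\max(g,h)$.
\end{pf}

\section{Results}
The first statement is a tool. It lets us combine upper bounds that need exact subroutines with lower bounds that need the value of a subtree to be hard to guess. For balanced trees it goes back to Santha (1995). Al-Dhalaan and Ben-David (2026) study the corresponding question for recursively composed functions.

\begin{pro}\label{lv}
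For all game trees, $r(F)\asymp R(F)$.
\end{pro}

The function $\Phi_F$ describes the optimal tail of each tree, and one algorithm attains it at all levels at once.

\begin{theo}\label{char}
Let $F$ be a game tree.

(a) There is a Las Vegas algorithm $A^\star$ such that for all inputs $v$ and all $L\ge1$,
\[
\Prob\big(C_{A^\star}(v)>56\,\Phi_F(L)\big)\le e^{-L}.
\]

(b) For all $0<\eps\le1/3$, we have $R_\eps(F)\asymp\Phi_F(\log(1/\eps))$.
\end{theo}

A Las Vegas algorithm can be interrupted and made to guess. So (b) gives an absolute $c>0$ such that, for each $L\ge\log3$, every Las Vegas algorithm $A$ has an input $v$ with
\begin{equation}\label{low}
\Prob\big(C_A(v)\ge c\,\Phi_F(L)\big)>e^{-L}.
\end{equation}
To bound $\Phi_F$ we need to know that a tree cannot contain too many expensive pieces.

\begin{pro}\label{growth}
For each $0<\beta<\alpha$ there is $c_\beta>0$ such that, for all game trees $T$ with $k$ leaves and all nonconstant Boolean functions $G_1,\dots,G_k$,
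\[
r\big(T(G_1,\dots,G_k)\big)\ge c_\beta\,k^\beta\min_iR(G_i).
\]
\end{pro}

This leads to the universal tail bound.

\begin{theo}\label{tail}
Let $1<\kappa<1/(1-\alpha)$ and $\eta>0$. There are positive constants $c=c(\kappa,\eta)$ and $M=M(\kappa)$ such that the following holds for every game tree $F$.

(a) There is a Las Vegas algorithm $A$, not depending on $\kappa$, such that for all inputs $v$ and all $t>0$,
\[
\E C_A(v)\le(1+\eta)\,r(F),\qquad
\Prob\big(C_A(v)>t\,r(F)\big)\le2\exp(-ct^\kappa).
\]

(b) For all $0<\eps\le1/3$, we have $R_\eps(F)\le M\,R(F)\,(\log(1/\eps))^{1/\kappa}$.
\end{theo}

Both parts fail for $\kappa>1/(1-\alpha)$; see section 7.

\section{Hard input distributions}
A {\em decision tree} is a deterministic query strategy. It may stop at any time and need not compute anything. A {\em pair} for a function $G$ consists of distributions $\mu_b$ on $G^{-1}(b)$, $b=0,1$. For a pair and a decision tree, let $q_b$ be the expected number of queries under $\mu_b$, and let $P_b(t)$ be the probability of reaching the history $t$. Summing over final histories, put
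\[
h^2(P_0,P_1)=\frac12\sum_t\Big(\sqrt{P_0(t)}-\sqrt{P_1(t)}\Big)^2=1-\sum_t\sqrt{P_0(t)P_1(t)}.
\]
The Hellinger distance $h$ is a metric, and $h^2$ is jointly convex. Let $P=(P_0+P_1)/2$ and $\theta=(P_1-P_0)/(P_1+P_0)$. Under $P$, the process $\theta$ is a martingale along the run. Its final value satisfies
\begin{equation}\label{hel}
\mathbb E_P\,\theta^2\le2h^2,\qquad d_{TV}(P_0,P_1)=\mathbb E_P|\theta|\le\sqrt2\,h.
\end{equation}
We use the following two results.

\begin{fact}[Ben-David and Blais 2020a, Theorem 4.6]\label{bb}
There is an absolute $c_*>0$ such that every nonconstant Boolean function $G$ has a pair with $\min(q_0,q_1)\ge c_*R(G)\,h^2(P_0,P_1)$ for all decision trees.
\end{fact}

\begin{fact}[Ben Daniel 2026]\label{bd}
For every game tree $T$ with $m$ leaves there are coupled random inputs $X^0,X^1$, with $T(X^b)=b$, that differ in exactly one leaf $H$ and have the following property. For every decision tree $D$ and $b=0,1$,
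\[
\E C_D(X^b)\ge\tfrac12m^\alpha\,\Prob(D\text{ reads }H\text{ on input }X^b).
\]
\end{fact}

Fact \ref{bd} is inequality (7) in the proof of Theorem 1.1 of that paper. The two constants guaranteed there are within a factor $2$ of each other, and the larger is at least $m^\alpha$. The inputs differ in one leaf because this holds for the gate couplings of its Lemma 4.1 and is preserved by the substitution in its Lemma 3.3. By monotonicity, $X^b_H=b$.

We need a version of $R$ that loses nothing at $\wedge$-gates. Let $\psi(G)$ be the largest $\rho$ for which some pair satisfies $q_1\ge\rho\,h^2(P_0,P_1)$ for all decision trees. The maximum exists by compactness, and $\psi=1$ for a single leaf. Put $\gamma=1/289$.

\begin{lem}\label{psi}
We have $\psi\asymp R$, and $\psi$ does not increase on passing to an induced tree. For trees $A,B$ on disjoint variables,
\[
\psi(A)+\psi(B)\le\psi(A\wedge B),\qquad
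\min(\psi(A),\psi(B))\le(1-\gamma)\,\psi(A\vee B).
\]
\end{lem}

\begin{pf}{Proof}
Fact \ref{bb} gives $\psi\ge c_*R$. An algorithm with error $1/3$ uses some decision tree with $d_{TV}\ge1/3$, so (\ref{hel}) gives $\psi\le18R$. Monotonicity follows by fixing the deleted leaves.

We next show that a pair attaining $\psi$ also satisfies $q_0\ge\psi h^2/36$. Cut the decision tree at the first histories $t$ with $P_1(t)>2P_0(t)$. The cut tree has $q_1'\le2q_0$. Such a history contributes at least $\frac12(1-2^{-1/2})^2P_1(t)$ to its squared distance $h'^2$, while the final histories below $t$ contribute at most $\frac34P_1(t)$ to $h^2$. Hence $h^2\le18h'^2\le36q_0/\psi$.

Take optimal pairs for $A$ and $B$. Let $\mu_{ab}=\mu^A_a\otimes\mu^B_b$, let $P_{ab}$ be the resulting law of the history, and let $q^A_{ab},q^B_{ab}$ be the expected numbers of queries in $A$ and in $B$. Conditioning on the input of $B$ and using convexity gives
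\begin{equation}\label{cond}
\psi(A)\,h^2(P_{0b},P_{1b})\le\min(q^A_{1b},\,36q^A_{0b}),
\end{equation}
and symmetrically for $B$.

For $A\wedge B$ take $\mu_1=\mu_{11}$, and let $\mu_0$ mix $\mu_{01}$ and $\mu_{10}$ in the ratio $\psi(A):\psi(B)$. Convexity and (\ref{cond}) give $(\psi(A)+\psi(B))h^2(P_0,P_1)\le q^A_{11}+q^B_{11}=q_1$.

For $A\vee B$ take $\mu_0=\mu_{00}$ and $\mu_1=(\mu_{10}+\mu_{01})/2$. Put $\rho=\min(\psi(A),\psi(B))$ and
\[
\Delta=\tfrac12\big(h^2(P_{10},P_{00})+h^2(P_{01},P_{00})\big)\ge h^2(P_0,P_1).
\]
We use the Pythagorean inequality of Bar-Yossef et al.\ (2004). The probabilities factor as $P_{ab}(t)=f_a(t)g_b(t)$, and $g_0+g_1\ge2\sqrt{g_0g_1}$. Therefore
\[
h^2(P_{10},P_{00})+h^2(P_{11},P_{01})\le2h^2(P_{10},P_{01}).
\]
With its symmetric version this gives $\Delta\le2h^2(P_{10},P_{01})$. By (\ref{cond}) and the triangle inequality,
\[
q_1\ge\rho\Delta+\frac\rho{72}\big(h^2(P_{10},P_{11})+h^2(P_{01},P_{11})\big)
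\ge\rho\Delta\Big(1+\frac1{288}\Big).
\]
\end{pf}

We also need two subroutines that may err. The first is a weighted form of a standard fact on noisy computation; compare Feige et al.\ (1994).

\begin{lem}\label{test}
Let $G_1,\dots,G_j$ be game trees on disjoint variables, and let $0<\delta\le1/3$. With error probability at most $\delta$ one can

(a) decide whether all $G_i$ are true, using $O(\log(1/\delta)\sum_i\psi(G_i))$ queries;

(b) find the first true $G_i$, or report that there is none, using $O(\log(1/\delta)\,\psi(G_1\vee\dots\vee G_j))$ queries.
\end{lem}

\begin{pf}{Proof}
(a) For each $i$ in turn, repeat an algorithm of error $1/3$ until the answers ``true'' lead by two. Answer ``false'' if the total cost would exceed $18\sum R(G_i)$. If all $G_i$ are true, the expected cost is at most $6\sum R(G_i)$. A false $G_i$ is passed with probability at most $1/4$. So the error is at most $1/3$, and majority voting reduces it to $\delta$.

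(b) Let $w$ be the value of $\psi$ on the disjunction of the list. Let $i$ be least with $\psi(G_1\vee\dots\vee G_i)>(1-\gamma)w$. The part of the list before $i$ has $\psi\le(1-\gamma)w$ by definition, and so has the part after $i$ by Lemma \ref{psi}. Test the disjunction of the first part, and test $G_i$. Then either stop or continue in one of the two parts. In round $l\ge1$ use tests of error $4^{-l}\delta$. That round costs $O((1-\gamma)^l(l+\log(1/\delta))w)$ queries, which is summable.
\end{pf}

\section{The covering point of view}
Fix a game tree $F$ and put $\ell=\psi(F)$. We assign half-open intervals to some of its nodes, starting with $[0,\ell)$ at the root. An $\wedge$-gate splits its interval between its children in proportion to their values of $\psi$. An $\vee$-gate passes its whole interval to a child with the larger $\psi$. The subtree $B$ of the other child is not processed further. We call $B$ an {\em item} and let $I_B$ be the interval of the gate. A leaf that receives an interval is also an item, with that interval.

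Let $\mathcal J$ be the family of all these intervals. Any two are nested or disjoint. For $J\in\mathcal J$, let $F_J$ be the subtree of the highest node with interval $J$. By Lemma \ref{psi},
\begin{equation}\label{len}
1\le\psi(F_J)\le|J|,\qquad
\psi(B)\le(1-\gamma)|I_B|\quad\text{if the item $B$ is not a leaf.}
\end{equation}
Items with nested intervals inside $J$ lie along one path, so their disjunction is an induced tree of $F_J$. By induction on the tree, $F_J$ is true exactly when the intervals $I_B\subseteq J$ of true items cover $J$. In that case we call $J$ true.

Now fix an input on which $F$ is true. For $y\in[0,\ell)$, let $I(y)$ be the smallest interval of a true item that contains $y$. Then
\begin{equation}\label{cover}
J\text{ is true}\iff I(y)\subseteq J\text{ for all }y\in J.
\end{equation}
Let $\mathcal A_s$ consist of the maximal intervals of $\mathcal J$ of length at most $s$. They are disjoint but need not cover $[0,\ell)$. Note that $\mathcal A_{1/2}$ is empty.

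\begin{lem}\label{wit}
Suppose $y$ lies in no true interval of $\mathcal A_{s/2}$. Then there is $y'$ such that $y\in I(y')$ and $|I(y')|>s/2$, and such that $I(y')\subseteq J$ if $y$ lies in a true $J\in\mathcal A_s$.
\end{lem}

\begin{pf}{Proof}
If $\mathcal A_{s/2}$ does not cover $y$, take $y'=y$. Otherwise $y$ lies in a false $J'\in\mathcal A_{s/2}$, and (\ref{cover}) gives $y'\in J'$ with $I(y')\supsetneq J'$. Then $|I(y')|>s/2$ by maximality of $J'$. In both cases $y'$ lies in any $J\in\mathcal A_s$ that contains $y$, so (\ref{cover}) gives the last claim.
\end{pf}

\section{Proofs}

\begin{pf}{Proof of Proposition \ref{lv}}
Markov's inequality gives $R\le3r$. For the converse, let $u(G)$ be defined like $r(G)$, but with the maximum over true inputs only. Fix $N$, and let $\Gamma$ be the maximum of $u(G)/\psi(G)$ over trees with at most $N$ leaves. Alternating the queries of optimal algorithms for $u$ on $G$ and on its dual shows that $r(G)\lesssim\Gamma\psi(G)$ for these trees. It therefore suffices to bound $\Gamma$ by an absolute constant.

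Let $F$ attain the maximum, and measure cost in {\em units} of $\Gamma$ queries. We show that if $\Gamma$ is large, then $F$ can be certified on every true input at an expected cost of less than $\ell=\psi(F)$ units. This contradicts the choice of $F$. The idea is that tests which may err are nearly free in these units. They locate true items, and by (\ref{len}) certifying an item costs less than the length it covers.

{\it Parameters}: Put $K=64/\gamma$. We then choose a small $\zeta>0$ with $1/\zeta$ an integer, and after that a small $\delta>0$. Both are absolute constants, fixed at the end. Finally we assume that $\Gamma$ is large in terms of these.

To {\em evaluate} a subtree $G$, run an optimal algorithm for $u(G)$, and after every $1/\zeta$ of its queries make one query of an optimal algorithm for $r(G)$. Stop when either finishes. This never errs. The expected cost is at most $(1+\zeta)\psi(G)$ units if $G$ is true, and at most $\Lambda\psi(G)$ units in any case, where $\Lambda\ge1$ depends only on $\zeta$. A leaf is simply read, at a cost of $1/\Gamma\le1-\gamma$ units. By (\ref{len}), a true item $B$ thus costs at most $(1+\zeta)(1-\gamma)|I_B|$ units.

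{\it The sweep}: Fix a true input. A {\em cell} is an interval $J\in\mathcal J$ together with $F_J$, or an interval $I_B$ together with the item $B$. It is true if its tree is true. We maintain a pointer $x$, initially $0$, and a partition of $[0,x)$ into cells. While $x<\ell$ we perform a {\em step}. A step makes {\em attempts} at the scales $s=\frac12,1,2,4,\dots$ until one succeeds. An attempt has three parts.

\begin{enumerate}
\item Fail if $\mathcal A_s$ does not cover the window $[x,x+Ks)\cap[0,\ell)$. Otherwise let $\mathcal W$ be the set of intervals of $\mathcal A_s$ that meet the window. Test whether all of them are true, and fail if the answer is no.
\item In each $J\in\mathcal W$ search for a true item with longest interval, among the items $B$ for which $I_B\subseteq J$, $|I_B|>s/2$, and $I_B$ meets $[x,x+Ks/2)$. If any item is reported, choose one reported item $B$. Replace its $J$ in $\mathcal W$ by the cell of $B$ and the maximal intervals of $\mathcal J$ inside $J\setminus I_B$.
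\item Evaluate $B$, if there is one, and all cells of $\mathcal W$ that contain a point below $x+s$. Fail if one of them is false.
\end{enumerate}
On success, the cells evaluated in part 3 are called {\em verified} and the other cells of $\mathcal W$ {\em deferred}. We insert all of them into the partition, remove the old cells they contain, and move $x$ to the right end of their union. The result is again a partition. Indeed, each original $J\in\mathcal W$ and the interval $I_B$ contain a point $\ge x$, so an old cell that meets a new cell is contained in it.

The original intervals of $\mathcal W$ have total length at most $(K+2)s$. At most $2(K+2)$ of them need a search, and the candidates in each search are nested. By Lemma \ref{test}, for large $\Gamma$ we can carry out parts 1 and 2 with at most $\delta s$ units and total error probability at most $\delta$. Call the attempt {\em faulty} if an error occurs. The cells evaluated in part 3 have total length at most $4s$.

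An attempt that is not faulty succeeds exactly when true intervals of $\mathcal A_s$ cover its window; otherwise it fails in part 1. If it succeeds, all its cells are true. To see this for the cells made in part 2, note that no true item inside $J$ has an interval strictly containing $I_B$. Hence $I(y)\subseteq J\setminus I_B$ for all $y\in J\setminus I_B$. Moreover, if neither of the last two attempts of a step is faulty, then Lemma \ref{wit} shows that the last one finds an item $B$.

{\it Cost of the sweep}: Let step $j$ start at $x_j$, succeed at scale $s_j$, and verify cells of total length $V_j\le4s_j$. Put $S=\sum_js_j$. A step moves the pointer by at most $(K+1)s_j$, and by at least $Ks_j$ unless it is the last step. Attempts with $s\ge\ell$ fail with probability at most $\delta$. Hence
\[
S\ge\ell/(K+1),\qquad\E S<\infty .
\]
The scales of all attempts sum to at most $2S$. So parts 1 and 2 cost at most $2\delta S$ in total, and the sum $S'$ of the scales of faulty attempts satisfies $\E S'\le2\delta\,\E S$.

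Condition on the outcomes of all tests and searches. In a faulty attempt, part 3 has expected cost at most $4\Lambda s$. In a successful attempt that is not faulty, it has expected cost at most $V_j+4\zeta s_j$, and $\gamma s_j/2$ can be subtracted if an item is found. A step without this saving contains a faulty attempt of scale at least $s_j/2$. The total expected cost of part 3 is therefore at most
\[
\E\Big[\sum_jV_j+4\zeta S-\frac\gamma2S+(4\Lambda+\gamma)S'\Big].
\]

Some verified cells are removed later. Suppose step $j$ removes a cell verified in step $i$. That cell lies in $[x_j-s_j,x_j)$ and contains a point below $x_i+Ks_i/2$. Hence
\[
[x_i+Ks_i/2,\ x_i+Ks_i)\subseteq[x_j-s_j,\ x_j).
\]
The intervals on the left are disjoint for different $i$. So these $s_i$ sum to at most $2s_j/K$, and step $j$ removes verified length at most $8s_j/K$. If $V$ is the verified length in the final partition, we obtain $\sum_jV_j\le V+8S/K$.

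{\it Deferred cells}: After the sweep we evaluate all deferred cells of the final partition. Let $Z$ be the union of the false ones. Given the sweep, the expected cost is at most $(1+\zeta)(\ell-V)+\Lambda|Z|$.

We claim that $\Prob(y\in Z)\le K\delta$ for each fixed $y$. Call an attempt risky if $y\ge x+s$ and $y$ lies in an interval of $\mathcal A_s$ that meets the window. This is determined before the attempt begins, and $y\in Z$ requires a risky attempt to be faulty. A step with a risky attempt moves the pointer past $y$. So all risky attempts belong to one step, and they satisfy $s\le y-x<(K+1)s$. There are at most $K$ such scales, which proves the claim.

The maximal intervals among the $I(y)$ form a partition $\mathcal I$ of $[0,\ell)$ that depends only on the input. For each $I\in\mathcal I$ fix a point $y_I$ with $I(y_I)=I$. Let $U$ be the union of those $I$ with $y_I\in Z$. By the claim, $\E|U|\le K\delta\ell$.

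We have $Z\subseteq U$. Indeed, by (\ref{cover}) a false cell lies strictly inside some $I\in\mathcal I$. Then the cell containing $y_I$ also lies strictly inside $I$. It is false, because a true cell containing $y_I$ contains $I(y_I)$.

{\it Repair}: Let $x$ be the least point of $Z$ not yet treated. For $s=\frac12,1,2,\dots$, evaluate the intervals of $\mathcal A_s$ that meet $[x,x+s)$, until the true ones cover $Z\cap[x,x+s)$. Regard $[x,x+s)$ as treated, and repeat. A round with final scale $s$ has expected cost at most $6\Lambda s$.

Since scale $s/2$ failed, Lemma \ref{wit} shows that $Z\cap[x,x+s)$ meets an $I\in\mathcal I$ with $|I|>s/2$. This $I$ is part of $U$, and $[x,x+s)$ lies within distance $2|I|$ of it. The treated intervals are disjoint, so their total length is at most $5|U|$. The repair thus has expected cost at most $30\Lambda\,\E|U|$.

{\it Conclusion}: Now $[0,\ell)$ is covered by cells that were evaluated without error and found true. So the leaves read force $F$ to be true. Adding up, the expected number of units is at most
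\[
(1+\zeta+31\Lambda K\delta)\,\ell-\Big(\frac\gamma2-\frac8K-4\zeta-12\Lambda\delta\Big)\E S .
\]
Choose $\zeta$, and then $\delta$, so that $4\zeta+12\Lambda\delta\le\gamma/8$ and $\zeta+31\Lambda K\delta<\gamma/(4K+4)$. Since $8/K=\gamma/8$ and $S\ge\ell/(K+1)$, the total is less than $\ell$.

On an arbitrary input, stop the procedure as soon as the leaves read determine $F$. Until then its run agrees with a run on one of the finitely many true inputs, so it stops almost surely. It is therefore a Las Vegas algorithm, and $u(F)<\Gamma\psi(F)$. This is the required contradiction.
\end{pf}

Proposition \ref{lv} and Lemma \ref{psi} show that a conjunction of trees $B_j$ has $R\gtrsim\sum_jr(B_j)$. By duality the same holds for a disjunction. Lemma \ref{dec} therefore gives, for $1\le s<r(F)$, an induced tree of $F$ that computes
\begin{equation}\label{ind}
T(G_1,\dots,G_k)\quad\text{with}\quad k\ge\frac{W_F(s)}{6s}\quad\text{and}\quad\min_iR(G_i)\gtrsim s .
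\end{equation}

\begin{pf}{Proof of Theorem \ref{char}}
We abbreviate $r=r(F)$, $W=W_F$ and $\Phi=\Phi_F$.

{\it Upper bound}: Let $A_s$ evaluate every $s$-piece $G$ with an optimal Las Vegas algorithm, restarting it whenever it asks for more than $2r(G)$ queries. The cost $\tau$ of $A_s$ is stochastically at most $\sum_G2r(G)N_G$, where the $N_G$ are independent and geometric with parameter $1/2$. For $0\le\lambda\le1/4$ we have $\E e^{\lambda N_G}=e^\lambda/(2-e^\lambda)\le e^{3\lambda}$. Hence $\E\exp(\tau/(8s))\le\exp(6W(s)/(8s))$, and
\begin{equation}\label{chern}
\Prob\big(\tau>6W(s)+8sL\big)\le e^{-L}.
\end{equation}

The algorithm $A^\star$ works in stages $j=0,1,2,\dots$ until one of them finishes. Stage $j$ runs $A_{s_j}$ for at most $14\cdot2^jr$ queries, where $s_j$ is the least $s\ge1$ with $W(s)\le2^jr$. Answers are stored, so $A^\star$ reads at most $n$ leaves. This settles the case $\Phi(L)=n$.

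Otherwise $\Phi(L)=W(s)+sL$ for some $s$. Take the least $j$ with $2^jr\ge\Phi(L)$. Then $s_j\le s$, so $s_jL\le2^jr$. By (\ref{chern}), stage $j$ finishes with probability at least $1-e^{-L}$. The stages up to $j$ cost at most $28\cdot2^jr\le56\,\Phi(L)$. This proves (a), and interrupting $A^\star$ gives the upper bound in (b).

{\it A direct product estimate}: Suppose that $R(G_i)\ge\sigma$ for all $i$. We show that, for an absolute $c>0$, every algorithm for $T(G_1,\dots,G_k)$ with at most $c\sigma k$ queries has error at least $2^{-k-1}$ on some input. The argument uses a product of potentials, in the manner of Nisan, Rudich and Saks (1999) and Drucker (2012).

Take $z\in\{0,1\}^k$ uniformly, and draw the input of $G_i$ from the distribution $\mu^i_{z_i}$ of Fact \ref{bb}. We may assume that the algorithm is deterministic. Given its history, the blocks remain independent. Let $\theta_i$ be the conditional mean of $2z_i-1$. Put $d=c_*\sigma/128$ and $\lambda=3/d$. For a history $t$ of block $i$, let $U_i(t)$ be the maximum, over all ways of continuing in that block, of
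\[
\E\big[\,|\theta_i|\,e^{-\lambda Q}\ \big|\ t\,\big],
\]
where $Q$ is the number of further queries and $\theta_i$ is taken at the end. Then $U_i\ge|\theta_i|$, and one query in block $i$ multiplies $U_i$ by at most $e^\lambda$ in conditional mean. Truncating at depth $d$ and using (\ref{hel}) and Fact \ref{bb}, we find
\[
U_i(\emptyset)\le\sqrt{2d/(c_*\sigma)}+e^{-3}\le1/4 .
\]
So after at most $k(\log2)/\lambda$ queries, $\E\prod_i|\theta_i|\le2^k4^{-k}=2^{-k}$.

Let $\chi=\prod_i(2z_i-1)$, and let $g\in\{0,1\}$ be the output. We obtain $|\E g\chi|=|\E(g-\frac12)\chi|\le2^{-k-1}$. On the other hand, a game tree has an odd number of true inputs, by induction on its size. Hence $|\E T(z)\chi|\ge2^{-k}$, and $\Prob(g\ne T(z))\ge2^{-k-1}$.

{\it Lower bound}: Put $L=\log(1/\eps)$. By Proposition \ref{lv}, $R_\eps(F)\gtrsim r$. This suffices if $L<3$, since then $\Phi(L)\le4r$. Let $L\ge3$, so that $2^{-L-1}>\eps$. We claim that
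\begin{equation}\label{minb}
R_\eps(F)\gtrsim\min(W(s),sL)\qquad\text{for all }s\ge1 .
\end{equation}
For $s\ge r$ this holds because $W(s)=r$. For $s<r$, keep $\min(k,\lfloor L\rfloor)$ of the $G_i$ in (\ref{ind}), delete the others, and apply the direct product estimate.

Let $s^*$ be the least $s\ge1$ with $W(s)\le sL$. If $s^*=1$, then (\ref{minb}) gives $R_\eps(F)\gtrsim W(1)=n\ge\Phi(L)$. Otherwise let $s$ increase to $s^*$ in (\ref{minb}). This gives $R_\eps(F)\gtrsim s^*L\ge\Phi(L)/2$.
\end{pf}

\begin{pf}{Proof of Proposition \ref{growth}}
Fact \ref{bd} does not apply directly, because a few queries inside $G_i$ may give weak information about its value. We give this information away for free and show that it does not change the exponent. Simulating inner functions from biased bits is an idea of Ben-David and Blais (2020b).

Choose an integer $m\ge2$ with $m^\alpha/8\ge(12m)^\beta$, and put $\delta=1/(2m)$. An {\em advised} algorithm on input $z\in\{0,1\}^k$ receives, at no cost, independent signs $Y_i\in\{-1,1\}$ with $\E Y_i=\delta(2z_i-1)$. Let $a(T)$ be the least worst case expected cost of an advised zero-error algorithm for $T$. Every advice vector is possible on every input, so $a(T)\ge1$. Also, $a$ does not increase on passing to an induced tree. The proposition follows from the two bounds
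\begin{equation}\label{two}
a(T)\ge\Big(\frac k{2m}\Big)^\beta,\qquad
r\big(T(G_1,\dots,G_k)\big)\ge\frac{c_*\delta^3}{48}\,a(T)\min_iR(G_i).
\end{equation}

{\it First bound}: We first show that, if $T_1,\dots,T_j$ are game trees with $m$ leaves each, then
\begin{equation}\label{block}
a\big(T'(T_1,\dots,T_j)\big)\ge\tfrac18m^\alpha\,a(T').
\end{equation}
Given an input $z$ for $T'$, sample independent couplings $(X_i^0,X_i^1)$ from Fact \ref{bd}. Simulate an optimal advised algorithm for the composed tree on the input $(X_i^{z_i})_i$. The leaf $H_i$ receives the advice $Y_i$. The other leaves of block $i$ have known values, and we generate their advice ourselves. We read $z_i$ only when the simulated algorithm reads $H_i$.

Condition on the algorithm's coins and on everything outside block $i$. Given the coupling, the advice vector of block $i$ has a density between $(1-\delta)^m\ge\frac12$ and $(1+\delta)^m\le2$ with respect to uniform signs. Fact \ref{bd} applies if the advice is replaced by independent uniform signs. Changing back costs a factor $2$ on each side. So the probability of reading $H_i$ is at most $8m^{-\alpha}$ times the expected number of queries in block $i$. Summing over $i$ proves (\ref{block}).

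We now use induction on $k$. For $k\le2m$ the first bound in (\ref{two}) is trivial. For $k>2m$, apply Lemma \ref{dec} with the number of leaves as weight and $s=2m$, and delete leaves until each group has exactly $m$. This gives an induced tree $T'(T_1,\dots,T_j)$ with $k/(12m)\le j<k$. By (\ref{block}),
\[
a(T)\ge(12m)^\beta\big(j/(2m)\big)^\beta\ge\big(k/(2m)\big)^\beta.
\]

{\it Second bound}: Take the pair of Fact \ref{bb} for one function $G$. We construct a simulator that holds a sign $Y$ with $\E Y=\delta(2b-1)$, answers queries according to $\mu_b$, and seldom reads $b$.

Use $P_b$, $P$ and $\theta$ as in section 4, and ignore histories with $P=0$. Call a history {\em calm} if $|\theta|\le\delta/2$ holds for it and for all its prefixes. For $y=\pm1$ put
\[
g_y(t)=P(t)\big(1+y\,\theta(t)/\delta\big).
\]
This function is additive over the answers to a query, and $\E g_Y(t)=P_b(t)$. It is at least $-P(t)/\delta$ everywhere, and at least $P(t)/2$ on calm histories.

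For a query made at a calm history $t$, let $\pi$ be the conditional $P$-probability that the next history is not calm. Define $w(\emptyset)=1$, put $w(t')=w(t)/(1+2\pi/\delta)$ for the calm successors $t'$ of $t$, and put $w=0$ on all histories that are not calm. The properties of $g_y$ give
\[
\sum_{t'\text{ calm}}g_y(t')\le g_y(t)+\pi P(t)/\delta\le(1+2\pi/\delta)\,g_y(t).
\]
Hence the numbers $w(t')g_Y(t')/(w(t)g_Y(t))$ are nonnegative and sum to at most $1$. As long as it has not read $b$, the simulator moves from $t$ to $t'$ with these probabilities, and reads $b$ with the remaining probability. It thus reaches $t$ without reading $b$ with probability $w(t)P_b(t)$. Once it knows $b$, it answers the pending query and all later ones by choosing $t'$ with probability proportional to $(1-w(t'))P_b(t')$. By induction, it reaches every history $t$ with total probability $P_b(t)$.

At the end of a run, $1-w$ is at most $(2/\delta)\sum\pi$ plus the indicator that the history is not calm. The sum extends over the queries made at calm histories, and its $P$-mean equals $P(\text{not calm})$. We also have $P_b\le2P$. By Kolmogorov's maximal inequality, (\ref{hel}) and Fact \ref{bb}, the probability of reading $b$ against any decision tree is therefore at most
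\[
2\Big(1+\frac2\delta\Big)P(\text{not calm})
\le\frac6\delta\cdot\frac{4\,\mathbb E_P\,\theta^2}{\delta^2}
\le\frac{48\,q_b}{c_*\delta^3R(G)} .
\]

Finally, run an optimal Las Vegas algorithm for $T(G_1,\dots,G_k)$ against $k$ independent simulators. It sees the same law as on an input drawn from $\bigotimes_i\mu^i_{z_i}$, so it outputs $T(z)$ almost surely. Given its coins and the randomness of the other simulators, it acts on block $i$ as a decision tree. Summing the last display over the blocks gives the second bound in (\ref{two}).
\end{pf}

\begin{pf}{Proof of Theorem \ref{tail}}
Put $\beta=1-1/\kappa$, so that $0<\beta<\alpha$, and write $r=r(F)$. Applying Proposition \ref{growth} to (\ref{ind}) gives a constant $M_1\ge1$, depending only on $\kappa$, such that
\[
W_F(s)\le M_1\,s\,(r/s)^{1/\beta},\qquad1\le s\le r .
\]
Let $L\ge1$. If $rL^{-\beta}\ge1$, the choice $s=rL^{-\beta}$ gives
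\begin{equation}\label{phi}
\Phi_F(L)\le(M_1+1)\,r\,L^{1/\kappa}.
\end{equation}
If $rL^{-\beta}<1$, then $\Phi_F(L)\le W_F(1)\le M_1r^{1/\beta}\le M_1rL^{1-\beta}$, so (\ref{phi}) holds again. Part (b) follows from (\ref{phi}), Theorem \ref{char} and Proposition \ref{lv}.

For (a), note first that Theorem \ref{char}(a) and $\Phi_F(L)\le(1+L)r$ give $\E C_{A^\star}(v)\le M_2r$ with an absolute $M_2$. Let $A$ run an optimal Las Vegas algorithm for at most $M_2r/\eta$ queries, and then run $A^\star$ if it has not finished. The second phase occurs with probability at most $\eta/M_2$, so $\E C_A(v)\le(1+\eta)r$. Moreover, for all $L\ge1$,
\[
\Prob\Big(C_A(v)>\big(M_2/\eta+56(M_1+1)L^{1/\kappa}\big)\,r\Big)\le e^{-L}.
\]
This gives the stated tail for all $t\ge t_0(\kappa,\eta)$. After decreasing $c$, the stated bound is at least $1$ for $t<t_0$.
\end{pf}

\section{Complete $\mathbf m$-ary trees}
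Let $F$ be the complete $m$-ary tree with alternating levels and $n$ leaves. In this section constants may depend on $m$. Saks and Wigderson (1986) proved that $r(F)\asymp n^{\alpha_m}$, where
\[
\alpha_m=\log_m\frac{m-1+\sqrt{m^2+14m+1}}4,\qquad\alpha_2=\alpha .
\]
For $1\le s\le r(F)$, every $s$-piece therefore has $\asymp s^{1/\alpha_m}$ leaves, and $W_F(s)\asymp ns^{1-1/\alpha_m}$. Minimizing over $s$ gives
\[
\Phi_F(L)\asymp n^{\alpha_m}L^{1-\alpha_m},\qquad1\le L\le n .
\]
By (\ref{low}) there are $c,M>0$ such that every Las Vegas algorithm $A$ satisfies
\[
\max_v\Prob\big(C_A(v)>t\,r(F)\big)\ge\exp\big(-Mt^{1/(1-\alpha_m)}\big),
\qquad1\le t\le c\,n^{1-\alpha_m}.
\]
So no algorithm improves on the limiting exponents $1/(1-\alpha_m)$ that Ali Khan and Neininger (2004) found for Snir's algorithm. Taking $m=2$, here and in Theorem \ref{char}(b), shows that both parts of Theorem \ref{tail} fail for $\kappa>1/(1-\alpha)$.

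We have not decided whether Theorem \ref{tail} holds for all game trees at $\kappa=1/(1-\alpha)$ itself. The only loss in the exponent occurs in Proposition \ref{growth}, and a proof of that proposition with $\beta=\alpha$ would settle the boundary case.

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Al-Dhalaan, B. and Ben-David, S. (2026). Monte Carlo to Las Vegas for recursively composed functions. arXiv:2601.08073.
\item Ali Khan, T. and Neininger, R. (2004). Probabilistic analysis for randomized game tree evaluation. arXiv:math/0405322.
\item Alt, H., Guibas, L., Mehlhorn, K., Karp, R. and Wigderson, A. (1996). A method for obtaining randomized algorithms with small tail probabilities. {\em Algorithmica} 16.
\item Bar-Yossef, Z., Jayram, T. S., Kumar, R. and Sivakumar, D. (2004). An information statistics approach to data stream and communication complexity. {\em J. Comput. System Sci.} 68.
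\item Ben Daniel, S. (2026). The Saks--Wigderson exponent for read-once threshold formulas. arXiv:2609.31053.
\item Ben-David, S. and Blais, E. (2020a). A new minimax theorem for randomized algorithms. {\em Proc. 61st FOCS}; arXiv:2002.10802.
\item Ben-David, S. and Blais, E. (2020b). A tight composition theorem for the randomized query complexity of partial functions. {\em Proc. 61st FOCS}.
\item Blais, E. and Brody, J. (2019). Optimal separation and strong direct sum for randomized query complexity. {\em Proc. 34th CCC}.
\item Drucker, A. (2012). Improved direct product theorems for randomized query complexity. {\em Comput. Complexity} 21.
\item Feige, U., Raghavan, P., Peleg, D. and Upfal, E. (1994). Computing with noisy information. {\em SIAM J. Comput.} 23.
\item Heiman, R. and Wigderson, A. (1991). Randomized vs.\ deterministic decision tree complexity for read-once Boolean functions. {\em Comput. Complexity} 1.
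\item Impagliazzo, R., Meka, R. and Zuckerman, D. (2012). Pseudorandomness from shrinkage. {\em Proc. 53rd FOCS}.
\item Karp, R. and Zhang, Y. (1995). Bounded branching process and AND/OR tree evaluation. {\em Random Structures Algorithms} 7.
\item Nisan, N., Rudich, S. and Saks, M. (1999). Products and help bits in decision trees. {\em SIAM J. Comput.} 28.
\item Saks, M. and Wigderson, A. (1986). Probabilistic Boolean decision trees and the complexity of evaluating game trees. {\em Proc. 27th FOCS}.
\item Santha, M. (1995). On the Monte Carlo Boolean decision tree complexity of read-once formulae. {\em Random Structures Algorithms} 6.
\item Snir, M. (1985). Lower bounds on probabilistic linear decision trees. {\em Theoret. Comput. Sci.} 38.
\end{list}

\end{document}
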